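\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\Sn}{\mathsf{S}}
\newcommand{\In}{\mathsf{I}}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\COR}{\mathcal{C}_{\rm OR}}
\newcommand{\CIC}{\mathcal{C}_{\rm IC}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{On the Cost of Not Knowing the Interfering Codebook in the Two-user Gaussian Interference Channel: A Small Gap and a Sharp High-SNR Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacity-achieving schemes for strong interference decode the unwanted message, and so they need the unwanted codebook. This work studies the real two-user Gaussian Interference Channel with one \emph{Oblivious Receiver} (G-IC-OR), in which one receiver does not have that codebook. Dytso, Tuninetti and Devroye bounded the resulting sum-capacity loss of the symmetric channel in strong and very strong interference by $O(\log\log\mathsf{SNR})$, and later obtained a gap of $3.34$ bits per user for the symmetric capacity region. We show that the sum-capacity loss is typically far smaller than any constant, and we find its exact exponent. For the symmetric channel with $\mathsf{INR}=\mathsf{SNR}^\alpha$, $\alpha>1$ and $\alpha\neq2$, the loss at high SNR is
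$\exp\big(-(\pi/\sqrt2+o(1))\,\mathsf{SNR}^{|\alpha-2|/2}\big)$.
For $\alpha=2$ it stays bounded away from zero. We also show that, for arbitrary gains, the whole capacity region is within $0.66$ bit per user of the classical one, and within $0.16$ bit when both cross links are strong. Achievability uses a discrete Gaussian input whose shift is the time-sharing variable. The converse holds for all input distributions and uses a band-limited test function.
\end{abstract}

\section{Introduction}
A receiver that shares a band with an unrelated system may know the modulation of that system without knowing its code. Such an \emph{oblivious} receiver cannot decode the interfering message. This restriction looks most serious in strong interference, where the capacity of the classical Gaussian Interference Channel (G-IC) is reached by decoding both messages at both receivers \cite{Carleial,HK,Sato}. We ask how much rate is really lost when one of the two receivers is oblivious.

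\subsection{Past Work}
Oblivious terminals were modeled in \cite{Sanderovich,Simeone} through randomly selected codebooks. Dytso, Tuninetti and Devroye applied this model to the G-IC. In \cite{DTD14} they used Pulse Amplitude Modulation (PAM) to show that, in strong and very strong interference, the sum-capacity of the symmetric G-IC-OR is within $O(\log\log\mathsf{SNR})$ of that of the G-IC. In \cite{DTD15} they used sums of PAM and Gaussian inputs to reach the whole symmetric G-IC region to within $3.34$ bits per user, and to within about $1.75$ bits in very strong interference. That paper also gives inner and outer bounds for the G-IC-OR that are half a bit apart. Those bounds involve an unsolved optimization over input distributions, and they do not compare the G-IC-OR with the G-IC.

Treating interference as noise at both receivers is also allowed in the G-IC-OR. It was shown in \cite{DTD16} to be optimal to within a constant, or to within a doubly logarithmic gap outside an outage set. Qiu, Huang and Yuan \cite{QHY} obtained a constant gap for all gains. None of these gaps tends to zero, and we know of no earlier quantitative lower bound on the loss.

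Our input is the one-dimensional case of the lattice Gaussian signaling of Ling and Belfiore \cite{LB}, with the dither of Campello, Dadush and Ling \cite{CDL}. Girish, Shamai and Telatar \cite{GST} showed that discrete Gaussians are asymptotically optimal for the point-to-point channel at high SNR under a fixed entropy constraint. In our problem the entropy is unconstrained, and one input must suit two receivers with different resolutions.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:model} defines the channel. Our contributions are as follows.
\begin{enumerate}
\item Section~\ref{sec:tools} gives two point-to-point tools. The first says that a dithered discrete Gaussian input of entropy $\Hd$ conveys the smaller of $\Hd$ and the Gaussian capacity, up to $\kappa<0.16$ bit, at every SNR. The second limits how well any scalar input can be both resolvable in weak noise and smooth in stronger noise.
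\item Section~\ref{sec:ach} shows that, for arbitrary gains, an oblivious receiver costs at most $\kappa$ per user relative to Gaussian Han--Kobayashi coding. The gap to the G-IC capacity region is therefore below $0.66$ bit per user, and below $0.16$ bit when both cross links are strong.
\item Section~\ref{sec:outer} gives an explicit outer bound for the symmetric channel. It shows that the constant $0.16$ cannot be replaced by $0.023$.
\item Section~\ref{sec:high} contains the main result, Theorem~\ref{thm:main}, which bounds the symmetric sum-capacity loss from both sides. For $\mathsf{INR}\ge\mathsf{SNR}\to\infty$, the loss vanishes if and only if $|\ln(\mathsf{INR}/\mathsf{SNR}^2)|\to\infty$. If in addition $\mathsf{INR}/\mathsf{SNR}\to\infty$, the two bounds have the same exponent.
\end{enumerate}

\subsection{Notation}
Information is in nats unless bits are indicated. We let
\[
\Cg(x):=\tfrac12\ln(1+x),\qquad \theta:=\pi/\sqrt2,
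\]
and $[x]^+:=\max(x,0)$. The density of $\mathcal N(0,s^2)$ is $\varphi_s$. The letter $Z$ denotes an $\mathcal N(0,1)$ variable independent of everything else. We write $\|\cdot\|_1$ for the $L^1$ norm, $D(\cdot\|\cdot)$ for relative entropy, and $\hat f(\omega):=\int f(x)\eu^{-i\omega x}dx$.

\section{Channel Model}\label{sec:model}
The channel is
\begin{align*}
Y_1&=h_{11}X_1+h_{12}X_2+Z_1,\\
Y_2&=h_{21}X_1+h_{22}X_2+Z_2,
\end{align*}
with real gains, independent $\mathcal N(0,1)$ noises, and unit average power constraints. It is \emph{symmetric} if $h_{11}=h_{22}=\sqrt\Sn$ and $h_{12}=h_{21}=\sqrt\In$, where $\Sn$ is the SNR and $\In$ is the INR.

We use the codes of \cite{DTD14,DTD15}. A time-sharing sequence $Q^n$ over a finite alphabet is known to all nodes. Given $Q^n$, the codebook indices $F_1$ and $F_2$ are drawn independently. Transmitter $i$ maps $F_i$ and an independent uniform message $W_i$ to $X_i^n$. Receiver~1 knows $(F_1,F_2)$, and receiver~2 knows only $F_2$. Averaged over $(W_1,F_1)$, the first codeword must satisfy
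\begin{equation}\label{eq:product}
P_{X_1^n|Q^n}(x^n|q^n)=\prod_{t=1}^nP_{X_1|Q}(x_t|q_t).
\end{equation}
The capacity region $\COR$ is the convex closure of the achievable rate pairs. It is contained in the capacity region $\CIC$ of the classical G-IC.

For the symmetric channel with $\In\ge\Sn>0$, the classical sum-capacity is $\min\{2\Cg(\Sn),\Cg(\Sn+\In)\}$ \cite{Carleial,HK,Sato}. The first term is the smaller one exactly in very strong interference, $\In\ge\Sn(1+\Sn)$. The \emph{sum-capacity loss} is
\[
L:=\min\{2\Cg(\Sn),\Cg(\Sn+\In)\}-\max_{\COR}\,(R_1+R_2).
\]
It will be governed by the distance between the two classical sum-rate bounds, through
\begin{align}
\mu&:=\exp\big|2\Cg(\Sn)-\Cg(\Sn+\In)\big|\notag\\
&=\max\left\{\frac{1+\Sn}{\sqrt{1+\Sn+\In}},\ \frac{\sqrt{1+\Sn+\In}}{1+\Sn}\right\}.\label{eq:mu}
\end{align}

\section{Main Tools}\label{sec:tools}
\subsection{A dithered discrete Gaussian input}
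For $s>0$, the density of $sZ\bmod1$ is, by Poisson summation,
\[
p_s(x)=\sum_{k\in\mathbb Z}\varphi_s(x+k)=1+2\sum_{k\ge1}\eu^{-2\pi^2k^2s^2}\cos2\pi kx .
\]
Define the nonnegative continuous functions
\[
\psi(s):=\int_0^1p_s\ln p_s\,dx,\qquad \chi(s):=H(sZ\mid sZ\bmod1).
\]
Given $sZ\bmod1=x$, the point $x+k$ has probability $\varphi_s(x+k)/p_s(x)$. Hence
\begin{equation}\label{eq:chipsi}
\chi(s)=\E\ln\frac{p_s(sZ)}{\varphi_s(sZ)}=\psi(s)+\frac12\ln(2\pi\eu s^2).
\end{equation}
The two functions agree at $s_0:=(2\pi\eu)^{-1/2}$, and we set $\kappa:=\psi(s_0)=\chi(s_0)$. Numerically, $\kappa\approx0.15$ bit.

\begin{lem}\label{lem:psi}
The function $\psi$ is nonincreasing, $\chi$ is nondecreasing, and $\min\{\psi(s),\chi(s)\}\le\kappa<0.16$ bit. Moreover,
\begin{equation}\label{eq:tails}
\psi(s)\le\frac{2}{\eu^{4\pi^2s^2}-1},\qquad \chi(s)\le\frac{2}{\eu^{1/(8s^2)}-1}.
\end{equation}
\end{lem}
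\begin{IEEEproof}
For $s'>s$, realize $s'Z$ as $sZ+N$ with $N$ an independent Gaussian. Adding $N$ modulo one cannot increase the divergence from the uniform law, so $\psi(s')\le\psi(s)$. Conditioning on $N$ gives $\chi(s')\ge\chi(s)$. It follows that $\min\{\psi,\chi\}\le\kappa$.

From $\ln y\le y-1$ we get $\psi(s)\le\int p_s^2-1=2\sum_{k\ge1}\eu^{-4\pi^2k^2s^2}$. From \eqref{eq:chipsi}, $\ln(1+y)\le\sqrt y$ and the subadditivity of the square root,
\[
\chi(s)\le\sum_{k\ne0}\int\sqrt{\varphi_s(x)\varphi_s(x+k)}\,dx=2\sum_{k\ge1}\eu^{-k^2/(8s^2)}.
\]
Using $k^2\ge k$ gives \eqref{eq:tails}.

To bound $\kappa$, put $u:=p_{s_0}-1$ and $\zeta:=\eu^{-\pi/\eu}<0.315$. Then $u$ differs from $2\zeta\cos2\pi x$ by less than $0.02$, so $|u|\le0.65$ and $\int u^4\le(6^{1/4}\zeta+0.02)^4<0.07$. Also $\int u=0$ and $\frac12\int u^2=\sum_{k\ge1}\zeta^{2k^2}<0.0994$. Finally $\int u^3\ge0$, because $u$ has nonnegative Fourier coefficients. For $|u|\le0.65$ the Taylor series gives
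\[
(1+u)\ln(1+u)\le u+\tfrac12u^2-\tfrac16u^3+0.157\,u^4,
\]
since $\frac1{12}+\frac{0.65}{20}+\frac{0.65^2}{30\cdot0.35}<0.157$. Thus $\kappa<0.1104$ nat, which is less than $0.16$ bit.
\end{IEEEproof}

Let $U\sim\mathcal N(0,1)$ and $Q:=U\bmod d$ for some $d>0$. Given $Q$, the variable $U$ is a discrete Gaussian on $Q+d\mathbb Z$, as in \cite[Lemma 2 and Remark 1]{CDL}. Its entropy is
\[
\Hd:=H(U|Q)=\chi(1/d).
\]
By \eqref{eq:chipsi} and \eqref{eq:tails}, every value $\Hd>0$ is obtained for some $d$.

\begin{thm}\label{thm:dither}
Let $Y$ be a vector that is jointly Gaussian with $U$, and let $\sigma^2:=\Var(U|Y)>0$. Then
\begin{equation}\label{eq:exact}
I(U;Y|Q)=\Hd-\chi(\sigma/d)\ge I(U;Y)-\psi(\sigma/d).
\end{equation}
In particular,
\begin{equation}\label{eq:universal}
\min\{\Hd,I(U;Y)\}-\kappa\le I(U;Y|Q)\le\Hd .
\end{equation}
\end{thm}
\begin{IEEEproof}
Given $Y$, the variable $U$ is a translate of $\mathcal N(0,\sigma^2)$. A known translation does not change the entropy of $U$ given $U\bmod d$, so $H(U|Y,Q)=\chi(\sigma/d)$. This proves the equality. By \eqref{eq:chipsi} its right side is $\ln(1/\sigma)+\psi(1/d)-\psi(\sigma/d)$, and $\ln(1/\sigma)=I(U;Y)$. This proves the inequality. Lemma~\ref{lem:psi} then gives \eqref{eq:universal}.
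\end{IEEEproof}

\subsection{A converse for all scalar inputs}
By \eqref{eq:tails}, a lattice of spacing $d$ is resolved in noise of standard deviation $\tau$ up to an error of about $\eu^{-d^2/(8\tau^2)}$. It is hidden by noise of standard deviation $\sigma$ up to an error of about $\eu^{-4\pi^2\sigma^2/d^2}$. The two exponents balance when
\begin{equation}\label{eq:balance}
d^2=8\theta\sigma\tau,\qquad\text{so that}\qquad \frac{d^2}{8\tau^2}=\frac{4\pi^2\sigma^2}{d^2}=\theta\,\frac\sigma\tau .
\end{equation}
The next theorem says that, when $d$ is small, no distribution has a better exponent. Its proof uses a test function with a prescribed sign and a prescribed spectrum, a device familiar from bounds on packings \cite{CE}.

\begin{thm}\label{thm:converse-tool}
For every $\lambda>1$ and $v>0$ there are $\eta,c\in(0,1)$ with the following property. Let $X$ be any real random variable, and let $X^*$ be the sum of an $\mathcal N(0,v)$ variable and an independent variable. Let $\sigma,\tau>0$, $M:=\sigma/\tau$ and $d:=\sqrt{8\theta\sigma\tau}$, and suppose that $d\le c$. Then at least one of the following holds.
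\begin{enumerate}
\item[(i)] $\|P_{X+\sigma Z}-P_{X^*+\sigma Z}\|_1^2\ge c\,\eu^{-\lambda\theta M}$.
\item[(ii)] Every estimator $\hat X$ of $X$ from $X+\tau Z$, randomized or not, has $\Pb[|\hat X-X|\ge\eta d]\ge c\,\eu^{-\lambda\theta M}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We assume that (i) fails and prove (ii). The constants $C_1,C_2,\dots$ depend only on $\lambda$ and $v$.

\emph{Step 1: the test function.} Fix $\beta\in(1,\sqrt\lambda)$. Approximating $\sin\omega$ in $H^1_0(-\pi,\pi)$ gives a real odd $r\in C_c^\infty(-\pi,\pi)$ with $\int (r')^2<\beta^2\int r^2$. Put
\[
u(x):=\int r(\omega)\sin\omega x\,d\omega,\quad w(x):=\int r(\omega)^2\cos\omega x\,d\omega .
\]
By Plancherel's theorem, $\int(x^2-\beta^2)u^2<0$. So there is $a>0$ such that
\[
f(x):=(x^2-\beta^2)u(x)^2+a\,w(x)^2
\]
has integral zero. This $f$ is a Schwartz function with $\hat f$ supported in $[-2\pi,2\pi]$. It satisfies $f(0)>0$, and $f(x)\ge0$ for $|x|\ge\beta$. Multiply $f$ by a positive constant so that $f(0)=2$, and let $B:=\|f\|_\infty\ge1$. Choose $\eta\in(0,1)$ so that $f\ge1$ on $[-3\eta,3\eta]$ and $\beta+3\eta<\sqrt\lambda$. Write $f_d(x):=f(x/d)/d$.

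\emph{Step 2: $f_d*P_X$ is small.} Let $s:=\sigma/d$ and define $g$ by $\hat g(\omega):=\hat f(\omega)\eu^{s^2\omega^2/2}$. Then $g_d*\varphi_\sigma=f_d$, where $g_d(x):=g(x/d)/d$. By Cauchy--Schwarz and Plancherel,
\begin{align*}
\|g_d\|_1=\|g\|_1&\le C_1(\|\hat g\|_2+\|\hat g'\|_2)\\
&\le C_2(1+s^2)\eu^{2\pi^2s^2}\le C_3\,\eu^{2\pi^2\lambda s^2}.
\end{align*}
By \eqref{eq:balance}, $2\pi^2s^2=\theta M/2$. Since (i) fails, we get
\[
\|f_d*(P_X-P_{X^*})\|_1\le C_3\sqrt c .
\]
Since $\int f=0$, we also have
\[
\|f_d*P_{X^*}\|_1\le\|f_d*\varphi_{\sqrt v}\|_1\le d\,\|xf\|_1\|\varphi_{\sqrt v}'\|_1\le C_4c .
\]
Thus, for $c$ small enough,
\begin{equation}\label{eq:small}
\|f_d*P_X\|_1\le\eta .
\end{equation}

\emph{Step 3: $P_X$ overlaps a short translate of itself.} For $x\in\mathbb R$ and $j\in\mathbb Z$ let
\[
A_j(x):=[x+(2j-1)\eta d,\ x+(2j+1)\eta d)
\]
and $m_j(x):=P_X(A_j(x))$. Each $m_j$ has integral $2\eta d$. Let $\mathcal K$ be the finite set of $j$ with $|j|\ge2$ and $(2|j|-1)\eta\le\beta$. For $y\in A_j(x)$, the value $f((x-y)/d)$ is at least $1$ if $j=0$, and it is nonnegative if $j\notin\mathcal K$. Hence
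\begin{align*}
d\,|f_d*P_X|&\ge\Big[m_0-B\sum_{j\in\mathcal K}m_j\Big]^+\\
&\ge m_0-B\sum_{j\in\mathcal K}\min\{m_0,m_j\}.
\end{align*}
The last step holds because its right side is nonpositive whenever some $m_j$, $j\in\mathcal K$, exceeds $m_0$. Integrating and using \eqref{eq:small}, we find that $\mathcal K$ is nonempty and that some $j\in\mathcal K$ satisfies
\begin{equation}\label{eq:overlap}
\int\min\{m_0,m_j\}\,dx\ge\frac{\eta d}{B|\mathcal K|}.
\end{equation}

\emph{Step 4: overlap causes errors.} Fix an estimator. Let $\epsilon(y)$ be the probability that, on input $y+\tau Z$, its output is at distance at least $\eta d$ from $y$. If $y\in A_0(x)$ and $y'\in A_j(x)$, then $2\eta d\le|y-y'|\le(\beta+3\eta)d$. No output is within distance less than $\eta d$ of both points. The error probabilities of any test between $\mathcal N(y,\tau^2)$ and $\mathcal N(y',\tau^2)$ add up to at least $\Pb[|Z|\ge|y-y'|/(2\tau)]$. Therefore
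\[
\epsilon(y)+\epsilon(y')\ge p:=\Pb\Big[|Z|\ge\frac{(\beta+3\eta)d}{2\tau}\Big]\ge\frac{\eu^{-\lambda\theta M}}{C_5},
\]
where we used \eqref{eq:balance} and $(\beta+3\eta)^2<\lambda$. Averaging over $y$ and $y'$ gives
\[
\int_{A_0(x)}\epsilon\,dP_X+\int_{A_j(x)}\epsilon\,dP_X\ge p\min\{m_0(x),m_j(x)\}.
\]
The integral of the left side over $x$ is $4\eta d\,\Pb[|\hat X-X|\ge\eta d]$. By \eqref{eq:overlap}, this probability is at least $p/(4B|\mathcal K|)$. This is (ii) for $c$ small enough.
\end{IEEEproof}

\section{An Achievable Region for the G-IC-OR}\label{sec:ach}
By \cite[Proposition 3]{DTD15}, the nonnegative pairs with
\begin{subequations}\label{eq:inner}
\begin{align}
R_1&\le I(X_1;Y_1|U_2,Q),\\
R_2&\le I(X_2;Y_2|Q),\\
R_1+R_2&\le I(X_1,U_2;Y_1|Q)+I(X_2;Y_2|U_2,Q)
\end{align}
\end{subequations}
lie in $\COR$, for every $P_QP_{X_1|Q}P_{U_2X_2|Q}$ that meets the power constraints.

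We will take $(U_2,X_2)$ Gaussian and independent of $(Q,X_1)$, with $Q$ continuous. This is compatible with finite alphabets. Carath\'eodory's theorem, applied to the power of $X_1$ and the four mutual informations given $Q=q$, makes $Q$ finite-valued. The input $X_1$ can then be rounded toward zero to a fine finite set. The rates change arbitrarily little, because the entropy of a variable plus Gaussian noise is continuous under mean-square approximation \cite{PW}.

We compare \eqref{eq:inner} with Gaussian Han--Kobayashi coding. Let $X_i=U_i+V_i\sim\mathcal N(0,1)$, where $U_1,V_1,U_2,V_2$ are independent centered Gaussians, possibly zero. For $\{i,j\}=\{1,2\}$ put
\begin{align*}
a_i&:=I(X_i;Y_i|U_1,U_2),& b_i&:=I(X_i;Y_i|U_j),\\
e_i&:=I(X_i,U_j;Y_i|U_i),& g_i&:=I(X_i,U_j;Y_i).
\end{align*}
Let $\mathcal R_{\rm HK}$ be the union, over these power splits, of the nonnegative pairs that satisfy, for both orders of $(i,j)$,
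\begin{equation}\label{eq:HK}
\begin{aligned}
R_i&\le b_i,& R_1+R_2&\le g_i+a_j,\\
R_1+R_2&\le e_1+e_2,& 2R_i+R_j&\le g_i+a_i+e_j .
\end{aligned}
\end{equation}
This is the compact form \cite{CMGE} of the region of \cite{HK}. Etkin, Tse and Wang \cite{ETW} proved that if $(R_1,R_2)\in\CIC$, then subtracting half a bit from each rate and taking positive parts gives a point of $\mathcal R_{\rm HK}$. See also \cite[Ch.~6]{EGK} for the real channel.

\begin{thm}\label{thm:region}
For arbitrary gains, if $(R_1,R_2)\in\mathcal R_{\rm HK}$, then $([R_1-\kappa]^+,[R_2-\kappa]^+)\in\COR$. Consequently $\COR$ is within $0.66$ bit per user of $\CIC$. If $|h_{21}|\ge|h_{11}|$ and $|h_{12}|\ge|h_{22}|$, it is within $\kappa<0.16$ bit per user.
\end{thm}
\begin{IEEEproof}
If some $R_i\le\kappa$, silence user $i$. If $U_1=0$, then \eqref{eq:inner} with constant $Q$ already contains $(R_1,R_2)$. Otherwise let $Q:=(U_1/\sqrt{\Var U_1})\bmod d$ and $\Hd:=H(U_1|Q)$. Since $Q$ is a function of $U_1$, the chain rule gives
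\begin{align*}
I(X_1;Y_1|U_2,Q)&=I(U_1;Y_1|U_2,Q)+a_1,\\
I(X_1,U_2;Y_1|Q)&=I(U_1;Y_1|Q)+e_1,\\
I(X_2;Y_2|Q)&\ge I(U_1;Y_2|Q)+b_2-\Hd,\\
I(X_2;Y_2|U_2,Q)&\ge I(U_1;Y_2|U_2,Q)+a_2-\Hd .
\end{align*}
In the last two lines we used $I(U_1;Y_2|X_2,Q)\le\Hd$. Without the conditioning on $Q$, the four mutual informations on the right equal $b_1-a_1$, $g_1-e_1$, $g_2-b_2$ and $e_2-a_2$. Apply \eqref{eq:universal} to each, including $U_2$ in the observation where it is conditioned on. It follows that $(R_1-\kappa,R_2-\kappa)$ satisfies \eqref{eq:inner} provided that
\begin{align*}
R_1&\le\min\{\Hd+a_1,b_1\},\\
R_2&\le\min\{b_2,g_2-\Hd\},\\
R_1+R_2&\le\min\{\Hd+e_1,g_1\}+\min\{a_2,e_2-\Hd\}.
\end{align*}
The conditions that do not involve $\Hd$ are among those in \eqref{eq:HK}. The others require
\begin{align*}
\Hd&\ge\max\{0,\ R_1-a_1,\ R_1+R_2-e_1-a_2\},\\
\Hd&\le\min\{g_2-R_2,\ g_1+e_2-R_1-R_2\}.
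\end{align*}
The three lower bounds are at most $g_2-R_2$ because, respectively, $R_2\le b_2\le g_2$, $R_1+R_2\le g_2+a_1$ and $R_1+2R_2\le g_2+a_2+e_1$. They are at most $g_1+e_2-R_1-R_2$ because, respectively, $R_1+R_2\le g_1+a_2\le g_1+e_2$, $2R_1+R_2\le g_1+a_1+e_2$ and $2(R_1+R_2)\le(g_1+a_2)+(e_1+e_2)$. A suitable $\Hd\ge0$ therefore exists. If it is zero, let $\Hd\downarrow0$ and use that $\COR$ is closed.

The gap $0.66$ now follows from \cite{ETW}. When both cross links are strong, take $U_i=X_i$. Then $a_i=0$ and $e_j\ge b_i$, so \eqref{eq:HK} reduces to $R_i\le b_i$ and $R_1+R_2\le\min\{g_1,g_2\}$. This region is $\CIC$ \cite{HK,Sato}.
\end{IEEEproof}

\section{Outer Bounds at Finite SNR}\label{sec:outer}
From here on the channel is symmetric and $\In\ge\Sn>0$. The first two bounds of the next lemma are from \cite[Theorem 2]{DTD15}, and the third uses the argument of \cite{Sato}. We include the short proof.

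\begin{lem}\label{lem:outer}
The region $\COR$ is contained in the closure of the set of pairs satisfying
\begin{subequations}\label{eq:outer}
\begin{align}
R_1&\le I(X_1;Y_1|X_2,Q),\\
R_2&\le I(X_2;Y_2|Q),\\
R_1+R_2&\le I(X_1,X_2;Y_1|Q),
\end{align}
\end{subequations}
for some $P_QP_{X_1|Q}P_{X_2|Q}$ with $Q$ finite-valued, $\E[X_i|Q]=0$ and $\E X_i^2\le1$.
\end{lem}
\begin{IEEEproof}
Fano's inequality, with $W_2$ given to receiver~1, yields
\[
nR_1\le\sum_tI(X_{1t};Y_{1t}|X_{2t},Q^n)+o(n).
\]
For receiver~2, $I(W_2;Y_2^n|F_2,Q^n)\le I(X_2^n;Y_2^n|Q^n)$. By \eqref{eq:product}, $h(Y_2^n|X_2^n,Q^n)=\sum_th(Y_{2t}|X_{2t},Q^n)$. Hence
\[
nR_2\le\sum_tI(X_{2t};Y_{2t}|Q^n)+o(n).
\]
Receiver~1 knows both codebooks. From $W_1$ and $Y_1^n$ it can form $\sqrt\In X_2^n+Z_1^n$, scale it by $\sqrt{\Sn/\In}$, and add $\sqrt\In X_1^n$ and fresh noise. The result is statistically equivalent to $Y_2^n$, so receiver~1 can also decode $W_2$. Thus
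\[
n(R_1+R_2)\le\sum_tI(X_{1t},X_{2t};Y_{1t}|Q^n)+o(n).
\]
Let $Q$ consist of $Q^n$ and a uniform time index. Subtracting the conditional means changes no mutual information and does not increase the powers. The resulting set of pairs is convex because $Q$ is arbitrary.
\end{IEEEproof}

Let $J(s):=I(X_1;\sqrt sX_1+Z|Q)$. The first bound in \eqref{eq:outer} is $J(\Sn)$, and the second is
\begin{equation}\label{eq:R2}
I(X_2;Y_2|Q)=I(X_1,X_2;Y_2|Q)-J(\In).
\end{equation}
We use the following identities from \cite{GSV,GWSV}, valid for $s>0$ and inputs of finite power, where $Y=\sqrt sX_1+Z$:
\begin{equation}\label{eq:immse}
\begin{aligned}
J'(s)&=\tfrac12\E[\Var(X_1|Y,Q)],\\
J''(s)&=-\tfrac12\E[\Var(X_1|Y,Q)^2].
\end{aligned}
\end{equation}

\begin{thm}\label{thm:corner}
If $\In\ge6\Sn/5$, then every $(R_1,R_2)\in\COR$ satisfies
\begin{equation}\label{eq:corner}
2R_1+R_2\le\Cg(4\Sn/5)+\Cg(\Sn+\In)+\tfrac32\ln\tfrac{25}{24}.
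\end{equation}
If moreover $\Sn\ge100$ and $\In\le\Sn(1+\Sn)$, then $\COR$ is not within $0.023$ bit per user of $\CIC$. If $\Sn\ge100$ and $\In=\Sn(1+\Sn)$, then $L\ge0.035$ bit.
\end{thm}
\begin{IEEEproof}
We have $\Var(X_1|Y,Q)\le\E[Z^2|Y,Q]/s$. Jensen's inequality and $\E Z^4=3$ then give $J''(s)\ge-3/(2s^2)$, the derivative bound used in \cite{DBTDPS}. So $J(s)-\frac32\ln s$ is convex, and
\[
2J(\Sn)-J(6\Sn/5)\le J(4\Sn/5)+\tfrac32\ln\tfrac{25}{24}.
\]
By Lemma~\ref{lem:outer} and \eqref{eq:R2}, it suffices to consider pairs with $2R_1+R_2\le2J(\Sn)-J(\In)+\Cg(\Sn+\In)$. Since $J$ is nondecreasing and $J\le\Cg$, this proves \eqref{eq:corner}.

For $\Sn\ge100$, the right side of \eqref{eq:corner} is below $\Cg(\Sn)+\Cg(\Sn+\In)$ by at least $\frac12\ln\frac{101}{81}-\frac32\ln\frac{25}{24}$, which exceeds $0.07$ bit. For $\In\le\Sn(1+\Sn)$, the point $(\Cg(\Sn),\Cg(\Sn+\In)-\Cg(\Sn))$ of $\CIC$ has $2R_1+R_2=\Cg(\Sn)+\Cg(\Sn+\In)$. This gives the second claim. For the last claim, add $R_2\le\Cg(\Sn)$ to \eqref{eq:corner} and use $\Cg(\Sn+\In)=2\Cg(\Sn)$.
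\end{IEEEproof}

\section{High SNR Performance}\label{sec:high}
Theorem~\ref{thm:corner} shows that, for $6\Sn/5\le\In\le\Sn(1+\Sn)$, a corner of the classical region stays out of reach at high SNR. The sum-capacity behaves very differently. Recall $\mu$ from \eqref{eq:mu} and $\theta=\pi/\sqrt2$.

\begin{thm}\label{thm:main}
Consider the symmetric G-IC-OR.
\begin{enumerate}
\item[(a)] For all $\In\ge\Sn>0$,
\[
L\le\min\Big\{2\kappa,\ \frac4{\eu^{\theta\mu}-1}\Big\}.
\]
\item[(b)] For every $\delta\in(0,1]$ there are $\Sn_\delta,c_\delta>0$ such that, whenever $\Sn\ge\Sn_\delta$ and $\In\ge(1+\delta)\Sn$,
\[
L\ge c_\delta\exp\big(-(1+\delta)(1+\Sn/\In)\,\theta\mu\big).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}[Proof of (a)]
The bound $2\kappa$ follows from Theorem~\ref{thm:region}. For the other bound, take independent $\mathcal N(0,1)$ inputs, $Q=X_1\bmod d$ and $U_2=X_2$ in \eqref{eq:inner}. The achieved sum-rate is $\min\{\Sigma_1,\Sigma_2\}$, where
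\begin{equation}\label{eq:Sigma}
\begin{aligned}
\Sigma_1&:=I(X_1;Y_1|X_2,Q)+I(X_2;Y_2|Q),\\
\Sigma_2&:=I(X_1,X_2;Y_1|Q).
\end{aligned}
\end{equation}
Put
\begin{align*}
\sigma_1^2&:=\Var(X_1|Y_1,X_2)=\frac1{1+\Sn},\\
\sigma_2^2&:=\Var(X_1|Y_2)=\frac{1+\Sn}{1+\Sn+\In},
\end{align*}
and let $\sigma$ be the larger and $\tau$ the smaller of $\sigma_1,\sigma_2$. Then $\sigma/\tau=\mu$, and $\sigma_1\ge\sigma_2$ exactly in very strong interference. As in the proof of Theorem~\ref{thm:region},
\[
\Sigma_1\ge I(X_1;Y_1|X_2,Q)+I(X_1;Y_2|Q)+\Cg(\Sn)-\Hd .
\]
Apply the equality in \eqref{eq:exact} to one mutual information and the inequality to the other. The two ways of doing so give
\begin{align*}
\Sigma_1&\ge2\Cg(\Sn)-\psi(\sigma_1/d)-\chi(\sigma_2/d),\\
\Sigma_1&\ge\Cg(\Sn+\In)-\chi(\sigma_1/d)-\psi(\sigma_2/d).
\end{align*}
Next, $\Sigma_2=I(X_1;Y_1|Q)+\Cg(\In)$, and $\Var(X_1|Y_1)=(1+\In)/(1+\Sn+\In)\ge\sigma^2$. So \eqref{eq:exact} and the monotonicity of $\psi$ give $\Sigma_2\ge\Cg(\Sn+\In)-\psi(\sigma/d)$. In both regimes we obtain
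\[
L\le\psi(\sigma/d)+\chi(\tau/d).
\]
Choose $d$ as in \eqref{eq:balance} and apply \eqref{eq:tails}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Let $\eta,c$ be given by Theorem~\ref{thm:converse-tool} for $\lambda:=(1+\delta)^{2/3}$ and $v:=\delta/(1+\delta)$. Throughout, $\Sn$ is large in terms of $\delta$ only. Fix $\ell>L$. By Lemma~\ref{lem:outer} there is a distribution for which both quantities in \eqref{eq:Sigma} are at least the classical sum-capacity minus $\ell$.

Write $D_q(Y;w):=D(P_{Y|Q=q}\|\mathcal N(0,w))$. If $\E Y^2\le w$, then expanding the divergence gives
\begin{equation}\label{eq:deficit}
\tfrac12\ln(2\pi\eu w)-h(Y|Q)\ge\E\,D_Q(Y;w).
\end{equation}
In each of the two cases below we apply Theorem~\ref{thm:converse-tool} with
\begin{equation}\label{eq:Mrange}
1\le M\le\sqrt\lambda\,(1+\Sn/\In)\,\mu ,
\end{equation}
and we show that $\ell\ge c_\delta\,\eu^{-\lambda\theta M}$. Since $\lambda^{3/2}=1+\delta$, letting $\ell\downarrow L$ then proves (b).

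\emph{Case 1: $\In\le\Sn(1+\Sn)$.} Let $w:=1+\Sn+\In$, and let $J_q$ be the function $J$ computed given $Q=q$. By \eqref{eq:R2} and \eqref{eq:deficit}, the bounds on $\Sigma_1$ and $\Sigma_2$ give
\begin{align*}
\ell&\ge\E[D_Q(Y_2;w)+J_Q(\In)-J_Q(\Sn)],\\
\ell&\ge\E\,D_Q(Y_1;w).
\end{align*}
So some $q$ of positive probability satisfies
\begin{equation}\label{eq:case1}
D_q(Y_1;w)+D_q(Y_2;w)+[J_q(\In)-J_q(\Sn)]\le2\ell ,
\end{equation}
and the three terms are nonnegative. We condition on $Q=q$ from now on, so that $X_1$ and $X_2$ are independent.

The interference seen with $X_1$ at receiver~2 need not be Gaussian. However, we can complete it to a copy of $Y_1$, which is nearly Gaussian. Let $\rho:=\sqrt{\Sn/\In}$, let $(X_1',Z')$ be an independent copy of $(X_1,Z_1)$, and put
\begin{align*}
V&:=\rho(\sqrt\Sn X_1'+Z')/\sqrt\In,\\
Y_1'&:=\sqrt\Sn X_1'+\sqrt\In X_2+Z'.
\end{align*}
Then
\begin{equation}\label{eq:trick}
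X_1+\frac{\rho Y_1'+Z_2}{\sqrt\In}=\frac{Y_2}{\sqrt\In}+V .
\end{equation}
Here $Y_1'$ has the law of $Y_1$ and is independent of $(X_1,Z_2)$, and $V$ is independent of $Y_2$. Replacing $Y_1'$ by an $\mathcal N(0,w)$ variable turns the left side into $X_1+\sigma Z$, where
\[
\sigma^2:=\frac{\rho^2w+1}\In=\frac{(1+\Sn)(\Sn+\In)}{\In^2}.
\]
Replacing $Y_2$ by an $\mathcal N(0,w)$ variable turns the right side into $X^*+\sigma Z$, where $X^*$ is $V$ plus an independent Gaussian of variance
\[
\frac w\In-\sigma^2=1-\frac{\Sn(1+\Sn)}{\In^2}\ge v .
\]
The last inequality holds for $\Sn\ge1/\delta$. Pinsker's inequality, the triangle inequality and \eqref{eq:case1} give
\begin{equation}\label{eq:tv1}
\|P_{X_1+\sigma Z}-P_{X^*+\sigma Z}\|_1^2\le8\ell .
\end{equation}

Take $\tau^2:=1/(\lambda\Sn)$, so that $M^2=\lambda\Sn(1+\Sn)(\Sn+\In)/\In^2$. The lower bound in \eqref{eq:Mrange} follows from $\In\le\Sn(1+\Sn)$. The upper bound follows from $\mu^2=(1+\Sn)^2/w$ and $\Sn w\le(1+\Sn)(\Sn+\In)$. Also $\sigma^2\le w/\In\le3$, so $d\le c$ for large $\Sn$.

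Apply Theorem~\ref{thm:converse-tool} to $X_1$. If (i) holds, then \eqref{eq:tv1} gives $8\ell\ge c\,\eu^{-\lambda\theta M}$. If (ii) holds, the minimum mean-square error of $X_1$ at SNR $\lambda\Sn$ is at least $\eta^2d^2c\,\eu^{-\lambda\theta M}$. Since $\lambda\Sn\le\In$, \eqref{eq:case1} and \eqref{eq:immse} give
\[
2\ell\ge(\lambda-1)\Sn\,J_q'(\lambda\Sn)\ge\tfrac12(\lambda-1)\,\Sn d^2\,\eta^2c\,\eu^{-\lambda\theta M}.
\]
Because $\Sn d^2=8\theta M/\lambda\ge8\theta/\lambda$, this settles Case~1.

\emph{Case 2: $\In>\Sn(1+\Sn)$.} We have
\[
I(X_2;Y_2|Q)=I(X_2;Y_2|X_1,Q)-I(X_1;X_2|Y_2,Q).
\]
The bound on $\Sigma_1$ and \eqref{eq:deficit} therefore give a value $q$ with
\begin{multline}\label{eq:case2}
\sum_{i=1}^2D_q(\sqrt\Sn X_i+Z;1+\Sn)\\
+I(X_1;X_2|Y_2,Q=q)\le\ell .
\end{multline}
Condition on $Q=q$. Take $X^*\sim\mathcal N(0,1)$, $\sigma^2:=1/\Sn$ and $\tau^2:=(1+\Sn)/\In$. Then $M^2=\In/(\Sn(1+\Sn))$ lies between $1$ and $(1+1/\Sn)\mu^2$, and $d^2\le8\theta/\Sn$. So \eqref{eq:Mrange} and $d\le c$ hold for large $\Sn$.

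Apply Theorem~\ref{thm:converse-tool} to $X_1$. If (i) holds, then Pinsker's inequality and \eqref{eq:case2} give $2\ell\ge c\,\eu^{-\lambda\theta M}$. Suppose that (ii) holds. Let
\[
T:=(Y_2-\sqrt\Sn X_2)/\sqrt\In=X_1+Z_2/\sqrt\In,
\]
and let $\Pi(\cdot|y)$ be the law of $T$ given $Y_2=y$. Draw $T'$ from $\Pi(\cdot|Y_2)$, and draw $\hat X$ from $\Pi(\cdot|\sqrt\In(X_1+\tau Z))$, each with fresh randomness. The pairs $(T,Y_2)$ and $(X_2,Y_2)$ determine each other. So data processing and \eqref{eq:case2} give
\begin{align*}
D(P_{X_1T}\|P_{X_1T'})&\le I(X_1;T|Y_2)=I(X_1;X_2|Y_2)\le\ell,\\
D(P_{X_1T'}\|P_{X_1\hat X})&\le D_q(\sqrt\Sn X_2+Z;1+\Sn)\le\ell .
\end{align*}
For any two laws and any event $A$, the Hellinger bound gives $|\sqrt{P(A)}-\sqrt{P'(A)}|\le\sqrt{D(P\|P')}$. Using it twice,
\[
\sqrt{\Pb[|\hat X-X_1|\ge\eta d]}\le2\sqrt\ell+\sqrt{\Pb[|Z_2|\ge\eta d\sqrt\In]}.
\]
By (ii), the probability on the left is at least $c\,\eu^{-\lambda\theta M}$. Since $d^2\In=8\theta M(1+\Sn)$, the probability on the right is at most $\eu^{-4\eta^2\theta M(1+\Sn)}$. For large $\Sn$ this is at most $\frac c4\eu^{-\lambda\theta M}$ for all $M\ge1$. Hence $\ell\ge\frac c{16}\eu^{-\lambda\theta M}$, which settles Case~2.
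\end{IEEEproof}

For example, at $\Sn=30$~dB and $\In=45$~dB we have $\mu>5.5$, and part (a) bounds the loss by $3\times10^{-5}$ bit.

\begin{cor}\label{cor:exponent}
Consider symmetric channels with $\In\ge\Sn$ and $\Sn\to\infty$.
\begin{enumerate}
\item[(a)] $L\to0$ if and only if $|\ln(\In/\Sn^2)|\to\infty$.
\item[(b)] If $|\ln(\In/\Sn^2)|\to\infty$ and $\In/\Sn\to\infty$, then $\mu^{-1}\ln(1/L)\to\pi/\sqrt2$.
\item[(c)] If $\In=\Sn^\alpha$ with fixed $\alpha>1$ and $\alpha\ne2$, then
\[
L=\exp\Big(-\big(\tfrac\pi{\sqrt2}+o(1)\big)\,\Sn^{|\alpha-2|/2}\Big).
\]
If $\In=\Sn^2$, then $\liminf L>0$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
For $\In\ge\Sn\ge1$, the ratio $(1+\Sn+\In)/(1+\Sn)^2$ lies between $\In/(4\Sn^2)$ and $3\In/\Sn^2$. So $\mu\to\infty$ exactly when $|\ln(\In/\Sn^2)|\to\infty$, and in that case $L\to0$ by Theorem~\ref{thm:main}(a). Along any subsequence on which $\mu$ is bounded, eventually $\In\ge2\Sn$. Theorem~\ref{thm:main}(b) with $\delta=1$ then keeps $L$ away from zero. This proves (a) and the last claim of (c). For (b), combine the two bounds of Theorem~\ref{thm:main} and let $\delta\downarrow0$. For the rest of (c), note that $\mu/\Sn^{|\alpha-2|/2}\to1$.
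\end{IEEEproof}

\section{Conclusion}
We bounded from both sides the cost of withholding the interfering codebook from one receiver. When both cross links are strong, the cost for the whole region is below $0.16$ bit per user, and its worst case exceeds $0.023$ bit. For the symmetric sum-capacity with $\In\ge\Sn\to\infty$, the cost vanishes precisely when $|\ln(\In/\Sn^2)|\to\infty$. If also $\In/\Sn\to\infty$, it decays as $\exp(-(\pi/\sqrt2+o(1))\mu)$, and a dithered discrete Gaussian input attains this exponent.

We have not determined the exact exponent when $\In/\Sn$ or $\Sn$ stays bounded. The value of the loss when $\In$ is of the order of $\Sn^2$ also remains open.

\begin{thebibliography}{99}
\bibitem{Carleial} A.~B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{HK} T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
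\bibitem{Sato} H.~Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{Sanderovich} A.~Sanderovich, S.~Shamai, Y.~Steinberg, and G.~Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Simeone} O.~Simeone, E.~Erkip, and S.~Shamai, ``On codebook information for interference relay channels with out-of-band relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{DTD14} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``On discrete alphabets for the two-user Gaussian interference channel with one receiver lacking knowledge of the interfering codebook,'' arXiv:1401.5536, 2014.
\bibitem{DTD15} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``On the two-user interference channel with lack of knowledge of the interference codebook at one receiver,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1405.1117.
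\bibitem{DTD16} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``Interference as noise: Friend or foe?'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016, arXiv:1506.02597.
\bibitem{QHY} M.~Qiu, Y.-C. Huang, and J.~Yuan, ``Discrete signaling and treating interference as noise for the Gaussian interference channel,'' arXiv:2006.00151, 2020.
\bibitem{LB} C.~Ling and J.-C. Belfiore, ``Achieving AWGN channel capacity with lattice Gaussian coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{CDL} A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' arXiv:1707.06688, 2017.
\bibitem{GST} A.~Girish, S.~Shamai, and E.~Telatar, ``High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity,'' arXiv:2601.09864, 2026.
\bibitem{CE} H.~Cohn and N.~Elkies, ``New upper bounds on sphere packings I,'' \emph{Ann. of Math.}, vol.~157, 2003.
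\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{CMGE} H.-F. Chong, M.~Motani, H.~K. Garg, and H.~El~Gamal, ``On the Han--Kobayashi region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{ETW} R.~Etkin, D.~Tse, and H.~Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{EGK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
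\bibitem{DBTDPS} A.~Dytso, R.~Bustin, D.~Tuninetti, N.~Devroye, H.~V. Poor, and S.~Shamai, ``On communication through a Gaussian channel with an MMSE disturbance constraint,'' arXiv:1603.07628, 2016.
\end{thebibliography}

\end{document}
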